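\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{Exactly Optimal and Nearly AUC-Optimal Binning for the Normalized
Unexplained Variance (nUV) Dissimilarity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

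\begin{abstract}
The normalized unexplained variance (nUV), or Matching by Tone Mapping,
compares a window to a binned template. Fazekas and Kov\'acs characterized the
bins maximizing a first-order approximation of its expected discrimination
power, and searched for them greedily. We remove both approximations: for
arbitrary distortions and i.i.d.\ noise, the exact optimum is obtained by
dynamic programming from a normalized cross-product matrix. The first-order
rule can lose all of the discrimination power. We then turn to the AUC score
itself, under Gaussian noise. For general distortions, its maximum is NP-hard to
approximate within any additive constant below $1/e$. For monotonic distortions
we give a polynomial-time approximation scheme: for a template of size $d$ and
$b\le d/4$ bins, one explicit list of $d^{O(\varepsilon^{-3})}$ binnings
contains an $\varepsilon$-optimal one for every distribution of the distortion
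and every noise level. Finally, we determine the best binning against an unknown
monotonic distortion. For templates without ties, its boundaries are
asymptotically equidistant in the log-odds of the rank.
\end{abstract}

\begin{keyword}
template matching\sep matching by tone mapping\sep normalized unexplained
variance\sep optimal binning\sep AUC\sep approximation scheme
\end{keyword}
\end{frontmatter}

\section{Introduction}

A pattern seldom appears in a signal with the intensities it has in the
template. Illumination, exposure and the response of the sensor all change them,
often non-linearly, and a useful dissimilarity measure has to tolerate these
changes while still rejecting noise. \emph{Matching by Tone Mapping} (MTM)
\cite{mtm} does so by grouping the intensities of the template into bins and
measuring the fraction of the variance of the window that remains within the
bins. A variant for monotonic distortions was developed in \cite{mmtm}.
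Following \cite{fk}, we call the measure \emph{normalized unexplained variance}
(nUV). This paper is about where the bin boundaries should be placed. Three
lines of earlier work are relevant.

\emph{Binning for nUV.} The closest work is that of Fazekas and Kov\'acs
\cite{fk} (see also the later article \cite{fkj}; statement numbers below refer
to \cite{fk}). They call a binning optimal if it maximizes the expected gap
between the dissimilarity of noise and that of a distorted template. After
replacing the expectation of a ratio by the ratio of expectations, their
Theorem~1 reduces this to aligning the projection matrix of the binning with the
cross-product matrix of the distortion, and their Theorem~2 arrives at k-means
clustering for spherical distortions. The alignment is optimized by a greedy
search without a guarantee, and the result is assessed by simulated AUC scores.
We know of no earlier guarantee for the exact criterion or for the AUC.

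\emph{Segmentation and ratios of quadratic forms.} Linear functions of the
projection matrix can be maximized over contiguous partitions by dynamic
programming. This goes back to Fisher \cite{fisher}, and the matrix form we need
is given by Lajugie, Arlot and Bach \cite{lab}. Permutation moments of variance
ratios \cite{pitman}, integral formulae for ratios of Gaussian quadratic forms
\cite{magnus} and the spatial sign covariance matrix \cite{vko} are also known.
Our treatment of the expected gap combines these tools. They do not solve the
AUC problem, whose objective is not linear in the projection matrix.

\emph{Monotonic alternatives.} Abelson and Tukey \cite{at} found the maximin
linear contrast against monotonic trends, using the fact that step functions
generate the monotonic cone. Birg\'e \cite{birge} showed that one geometric
partition approximates all decreasing densities, and the log-odds time scale is
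familiar from the standardized Brownian bridge \cite{ad}. We borrow all three
ideas. The new ingredient is a multiplicative comparison between two
\emph{arbitrary} binnings, valid for all monotonic vectors at once, even when
neither binning approximates the vector well.

Our contributions are the following.
\begin{enumerate}
\item We give exact versions of both theorems of \cite{fk}
(Theorems~\ref{th-exact} and~\ref{th-kmeans}). We also show that no rule based
on the first two moments of the distortion can guarantee even a positive
discrimination power (Proposition~\ref{pr-fail}).
\item For monotonic distortions, we give a polynomial-time approximation scheme
for the binning with the highest AUC (Theorem~\ref{th-ptas}). This is the main
technical result. For general distortions, no such scheme exists unless
$\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th-hard}).
\item We determine the maximin binning when the distortion is only known to be
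monotonic, together with the sharp asymptotics of its guarantee
(Theorem~\ref{th-maximin}).
\end{enumerate}

Section~\ref{sec-form} fixes the model, Section~\ref{sec-opt} contains the
results, Section~\ref{sec-ex} compares them with earlier techniques on explicit
examples, and Section~\ref{sec-conc} concludes. The longer proofs are collected
in the appendices.

\section{Brief Introduction to nUV and Problem Formulation}
\label{sec-form}

\subsection{Piecewise constant approximation}

Let the template $\bt\in\mathbb{R}^d$, $d\ge4$, be sorted increasingly and take
$n$ distinct values. The $n-1$ elements of $\C=\{i: t_i<t_{i+1}\}$ are called
\emph{cuts}. As in \cite{mtm,fk}, bins are intervals of intensities. Thus a
\emph{binning} into $b$ bins is a set $\Q\subseteq\C$ of $b-1$ cuts, and its
bins are the index sets $(p,q]$ for consecutive elements $p<q$ of
$\Q\cup\{0,d\}$. We fix $2\le b\le\min(n,d-1)$ and write
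\[
k=b-1,\qquad \nu=d-1,\qquad \rho_0=k/\nu .
\]

For any $\Q\subseteq\C$, let $A_\Q$ be the matrix replacing each coordinate by
the mean of its bin. With the centering matrix $H=I-\mathbf{1}\mathbf{1}^T/d$,
the matrix $P_\Q=A_\Q H=HA_\Q$ is an orthogonal projection of rank $|\Q|$. The
piecewise constant nUV dissimilarity of $\bt$ and a window $\bw$ is
\[
D_\Q(\bt,\bw)=\frac{\|A_\Q\bw-\bw\|^2}{\|H\bw\|^2}=1-\rho_\Q(\bw),
\qquad \rho_\Q(\bw)=\frac{\|P_\Q\bw\|^2}{\|H\bw\|^2}.
\]
We call $\|H\bw\|^2$ the \emph{contrast} of $\bw$, and $\rho_\Q(\bw)$ its
\emph{explained fraction}. For constant $\bw$ we set $\rho_\Q(\bw)=|\Q|/\nu$.
Adding cuts never decreases the explained fraction.

\subsection{The statistical model and the optimality criteria}

The distorted template is $\bx=\mathcal{M}[\bt]$, that is,
$x_i=\mathcal{M}(t_i)$ for a random function $\mathcal{M}$. One has to tell the
window $\bw=\bx+\bzeta$ from a noise window $\bxi$. The coordinates of $\bzeta$
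and $\bxi$ are i.i.d.\ and independent of $\bx$. No moments are assumed unless
stated. By \emph{Gaussian noise} we mean $\mathcal{N}(0,\sigma^2)$ coordinates
with $\sigma>0$.

\begin{definition}(Optimality criteria)
The expected discrimination power \cite{fk} and the AUC score of a binning are
\[
J(\Q)=\E D_\Q(\bt,\bxi)-\E D_\Q(\bt,\bw),\qquad
\AUC(\Q)=\Prob\big(D_\Q(\bt,\bw)<D_\Q(\bt,\bxi)\big).
\]
\end{definition}

\begin{lemma}(The measure under Gaussian noise)
\label{lem-gauss}
Let the noise be Gaussian, fix a non-constant $\bx$, and put $\rho=\rho_\Q(\bx)$
and $s=\|H\bx\|^2/\sigma^2$. Then $\rho_\Q(\bx+\bzeta)$ is distributed as
\[
R(\rho,s)=\frac{U}{U+V},\qquad U\sim\chi^2_k(\rho s),\quad
V\sim\chi^2_{\nu-k}((1-\rho)s),
\]
with $U,V$ independent, and $R(\rho,s)$ is stochastically non-decreasing in
$\rho$. For every binning, $\rho_\Q(\bxi)$ is distributed as
$R_0\sim\mathrm{Beta}(k/2,(\nu-k)/2)$.
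\end{lemma}
\begin{proof}
The projections $P_\Q$ and $H-P_\Q$ have orthogonal ranges of dimensions $k$ and
$\nu-k$, which gives the distributions. As $\rho$ grows, $U$ increases and $V$
decreases stochastically.
\end{proof}

Under Gaussian noise, a given false alarm rate therefore corresponds to the same
threshold for all binnings into $b$ bins.

\section{The optimal binning techniques}
\label{sec-opt}

We first optimize $J$ exactly, then analyze monotonic distortions, and finally
apply this analysis to the AUC and to the maximin problem.

\subsection{Exact analysis of the expected discrimination power}

Let $\Omega(\bw)=H\bw\bw^TH/\|H\bw\|^2$, with $\Omega(\bw)=H/\nu$ for constant
$\bw$. For a weight function $\omega$, define the weighted cross-product matrix
\[
C_\omega=\E\big[\omega(\|H\bx\|^2)\,H\bx\bx^TH\big].
\]
Up to an additive constant, the objective in Theorem~1 of \cite{fk} is the
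Frobenius product $\langle A_\Q,C_\omega\rangle_F$ with $\omega\equiv1$.

\begin{theorem}(On the exact optimization of binning)
\label{th-exact}
For every distribution of the distortion and every binning, the following hold.
\begin{enumerate}
\item[(i)] For any i.i.d.\ noise, $J(\Q)=\langle A_\Q,K\rangle_F-\rho_0$, where
$K=\E\,\Omega(\bw)$.
\item[(ii)] For Gaussian noise,
\begin{equation}
\label{eq-exact}
J(\Q)=\langle A_\Q,C_\omega\rangle_F-\rho_0\tr C_\omega
\end{equation}
with
$\omega(y)=\frac{1}{2\sigma^2}\int_0^1u^{\nu/2}e^{-(1-u)y/(2\sigma^2)}\,du$.
\item[(iii)] For any noise with mean $0$, variance $\sigma^2>0$ and fourth
moment $\kappa\sigma^4$, equation \eqref{eq-exact} holds with
$\omega(y)=1/(y+\nu\sigma^2)$, up to an error of at most $2(\kappa+5)/\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app-exact}.
\end{proof}

Both weights satisfy $y\,\omega(y)\le1$, so the matrices exist. The first-order
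approximation misses this weight: it lets distortions of high contrast dominate,
although the measure normalizes the contrast away. Part (ii) also identifies a
case in which nothing is lost. If the noise is Gaussian and the contrast of
$\bx$ is positive, integrable and independent of the direction of $H\bx$, then
$C_\omega$ is a positive multiple of $C_1$, and the rule of \cite{fk} is exact.

\begin{corollary}(On computing the global optimum)
\label{cor-dp}
Given the $n\times n$ matrix of the sums of $K$ over pairs of intensity levels,
a maximizer of $J$ is found in $O(bn^2)$ arithmetic operations. If $K$ is
replaced by the mean $\hat K$ of $\Omega$ over $N$ independent copies of $\bw$,
the resulting binning $\hat\Q$ satisfies $\max J-\E J(\hat\Q)\le\sqrt{2k/N}$.
\end{corollary}
\begin{proof}
We use the recursion of \cite{fisher,lab}. The bin $(p,q]$ contributes
$f(p,q)=\sum_{p<i,j\le q}K_{ij}/(q-p)$ to $\langle A_\Q,K\rangle_F$, and
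cumulative sums give each value in constant time. On the positions
$\C\cup\{0,d\}$, put $F_1(q)=f(0,q)$ and
\begin{equation}
\label{eq-dp}
F_l(q)=\max_{0<p<q}\,[F_{l-1}(p)+f(p,q)],
\end{equation}
with $\max\emptyset=-\infty$. Then $F_b(d)$ is the maximum, and backtracking
gives the cuts.

If $\Q$ is optimal, then
$J(\Q)-J(\hat\Q)\le\langle P_\Q-P_{\hat\Q},K-\hat K\rangle_F$. Here
$\|P_\Q-P_{\hat\Q}\|_F^2\le2k$, and $\E\|K-\hat K\|_F^2\le1/N$ because
$\|\Omega\|_F\le1$. The Cauchy--Schwarz inequality gives the bound.
\end{proof}

\begin{theorem}(On the exact optimality of k-means binning)
\label{th-kmeans}
If $\bw-\bt$ has a rotation-invariant density, the maximizers of $J$ are exactly
the minimizers of the k-means objective $\|A_\Q\bt-\bt\|^2$. If, in addition,
$\bw-\bt$ and the noise are Gaussian, these binnings also maximize the AUC and
the detection rate at every false alarm rate.
\end{theorem}
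\begin{proof}
See \ref{app-kmeans}.
\end{proof}

Rotation invariance is stronger than the covariance condition in Theorem~2 of
\cite{fk}, but it holds in the spherical model simulated there.

\subsection{Monotonic distortions and the log-odds of the ranks}

A distortion is \emph{monotonic} if almost every realization of $\mathcal{M}$ is
non-decreasing or non-increasing. Gamma corrections, saturation and thresholding
are examples. Let $\mathcal{X}$ be the set of non-constant vectors obtained from
$\bt$ by monotonic functions.

For $i\in\C$, let $\bh_i=H\mathbf{1}_{(i,d]}$ be the centered step at $i$. For
$i\le j$ one has $\langle\bh_i,\bh_j\rangle=i(d-j)/d>0$. Every
$\bx\in\mathcal{X}$ satisfies $H\bx=\pm\sum_{i\in\C}c_i\bh_i$ with
$c_i=|x_{i+1}-x_i|$. Consequently,
\begin{equation}
\label{eq-mix}
\rho_\Q(\bx)=\sum_{i,j\in\C}\pi_{ij}\,\gamma_\Q(i,j),\qquad
\gamma_\Q(i,j)=\frac{\langle\bh_i,A_\Q\bh_j\rangle}{\langle\bh_i,\bh_j\rangle},
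\end{equation}
where the numbers $\pi_{ij}=c_ic_j\langle\bh_i,\bh_j\rangle/\|H\bx\|^2$ are
non-negative, sum to $1$, and do not depend on $\Q$. Binnings can therefore be
compared entry by entry through $\gamma_\Q$.

Let $o_i=i/(d-i)$ be the \emph{odds} of position $i$, with $o_0=0$ and
$o_d=\infty$. The \emph{distance} of two cuts $i,j$ is $|\ln o_i-\ln o_j|$.

\begin{lemma}(The entries of $\gamma_\Q$)
\label{lem-gamma}
Let $i\le j$ be cuts. If $\Q$ meets $[i,j]$, then $\gamma_\Q(i,j)=1$. Otherwise,
let $p<i$ and $q>j$ be the nearest elements of $\Q\cup\{0,d\}$. With
$u=o_p/o_i$, $c=o_i/o_j$ and $v=o_j/o_q$,
\[
\gamma_\Q(i,j)=g_c(u,v):=1-\frac{(1-u)(1-v)}{1-cuv}.
\]
\end{lemma}
\begin{proof}
We have
$\langle\bh_i,(I-A_\Q)\bh_j\rangle=\langle(I-A_\Q)\bh_i,(I-A_\Q)\bh_j\rangle$.
The vector $(I-A_\Q)\bh_i$ is zero if $i\in\Q$, and otherwise it is a centered
step supported on the bin split by $i$. So the product is $0$ in the first case
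and $(i-p)(q-j)/(q-p)$ in the second. Divide by $i(d-j)/d$ and use
\[
1-u=\frac{d(i-p)}{i(d-p)},\qquad 1-v=\frac{d(q-j)}{q(d-j)},\qquad
1-cuv=\frac{d(q-p)}{q(d-p)}.\qedhere
\]
\end{proof}

\begin{proposition}(On the stability of the explained fraction)
\label{pr-stab}
Let $\bx\in\mathcal{X}$, and let $\Q,\Q'\subseteq\C$ have any sizes.
\begin{enumerate}
\item[(i)] If every cut of $\Q$ is within distance $\eta$ of a cut of $\Q'$,
then $\rho_{\Q'}(\bx)\ge e^{-\eta}\rho_\Q(\bx)$.
\item[(ii)] If a random subset $\Q^-\subseteq\Q$ omits each cut with probability
at most $\delta$, then $\E\rho_{\Q^-}(\bx)\ge(1-2\delta)\rho_\Q(\bx)$.
\item[(iii)] $\rho_\Q(\bx)\ge\rho_*(\Q):=\min_{i\in\C}\gamma_\Q(i,i)$, with
equality for one of the steps $\bh_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \ref{app-stab}.
\end{proof}

The factor in (i) is sharp: it is attained by $\Q=\{i\}$, $\Q'=\{j\}$ and
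$\bx=\bh_i$.

\subsection{Optimization of the AUC score}

Let $\Psi(\rho,s)=\Prob(R(\rho,s)>R_0)$, the two variables being independent. By
Lemma~\ref{lem-gauss},
\begin{equation}
\label{eq-auc}
\AUC(\Q)=\E\,\Psi\big(\rho_\Q(\bx),\|H\bx\|^2/\sigma^2\big),
\end{equation}
where a constant $\bx$ contributes $1/2$ for every binning. The next proposition
converts a relative loss in $\rho$ into a loss of AUC, uniformly in the
signal-to-noise ratio.

\begin{proposition}(On the sensitivity of the AUC)
\label{pr-sens}
Let $b\le d/4$, $s>0$, $\rho,\rho'\in[0,1]$ and $\eta,\lambda\ge0$, and put
$\Delta=\Psi(\rho,s)-\Psi(\rho',s)$.
\begin{enumerate}
\item[(i)] If $\rho'\ge e^{-\eta}\rho$, then $\Delta\le2\eta\sqrt k$.
\item[(ii)] If $\rho'\ge(1-\lambda)\rho$ and $\rho'\ge2\rho_0$, then
$\Delta\le3\sqrt\lambda+4/\sqrt k$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \ref{app-sens}.
\end{proof}

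Part (i) suffices when there are few bins. When there are many, we give up a few
cuts to keep every monotonic vector above $2\rho_0$, so that (ii) applies.

The log-odds of all cuts lie in $[-\ln\nu,\ln\nu]$. Divide this range into $L$
equal intervals, and form the grid $\mathcal{G}(L)\subseteq\C$ by choosing one
cut from each interval containing one. Every cut is within distance
$2(\ln\nu)/L$ of $\mathcal{G}(L)$. For $0<\varepsilon\le1$, the list
$\mathcal{F}$ of candidates is built in three steps.
\begin{enumerate}
\item If $k\le(10/\varepsilon)^4$, put $\eta=\varepsilon/(2\sqrt k)$ and
$\mathcal{S}=\emptyset$. Otherwise put $\eta=\varepsilon^2/36$,
$l=\lceil2\log_2(4k)\rceil$ and $\mathcal{S}=\mathcal{G}(l)$.
\item Put $L=\lceil2(\ln\nu)/\eta\rceil$.
\item For every $\mathcal{T}\subseteq\mathcal{G}(L)$ with
$|\mathcal{T}\cup\mathcal{S}|\le k$, complete $\mathcal{T}\cup\mathcal{S}$ to
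$k$ cuts with the smallest unused ones, and add the result to $\mathcal{F}$.
\end{enumerate}

\begin{theorem}(On the optimization of the AUC for monotonic distortions)
\label{th-ptas}
Let $b\le d/4$. The list $\mathcal{F}$ depends only on $\bt$, $b$ and
$\varepsilon$, and has $d^{O(\varepsilon^{-3})}$ elements. For every monotonic
distortion and Gaussian noise of any variance,
\[
\max_{\Q\in\mathcal{F}}\AUC(\Q)\ \ge\ \max_{|\Q|=k}\AUC(\Q)-\varepsilon .
\]
Given $N\ge\ln(2|\mathcal{F}|/\delta)/(2\varepsilon^2)$ independent pairs
$(\bw,\bxi)$, the candidate ordering the most pairs correctly is within
$3\varepsilon$ of the optimal AUC with probability at least $1-\delta$. It is
found in $N d^{O(\varepsilon^{-3})}$ operations.
\end{theorem}
\begin{proof}
In both cases $\eta\ge\varepsilon^3/200$, so
$|\mathcal{F}|\le2^L=d^{O(\varepsilon^{-3})}$. Let $\Q$ maximize the AUC.

Suppose first that $k\le(10/\varepsilon)^4$. Move each cut of $\Q$ to a nearest
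element of $\mathcal{G}(L)$, and let $\Q'\in\mathcal{F}$ be the candidate built
from the resulting set. By Proposition~\ref{pr-stab}(i),
$\rho_{\Q'}\ge e^{-\eta}\rho_\Q$ on $\mathcal{X}$. By
Proposition~\ref{pr-sens}(i) and \eqref{eq-auc}, the loss of AUC is at most
$2\eta\sqrt k=\varepsilon$.

Now let $k>(10/\varepsilon)^4$. Then $k>10^4$, which implies $l\le\sqrt k$.
Delete $l$ uniformly chosen cuts from $\Q$ to obtain $\Q^-$, and move the
remaining ones to nearest elements of $\mathcal{G}(L)$ to obtain $\mathcal{T}$.
As $|\mathcal{T}\cup\mathcal{S}|\le k$, this defines a random candidate
$\Q'\in\mathcal{F}$.

Fix $\bx\in\mathcal{X}$. Since $\rho_\C(\bx)=1$, Proposition~\ref{pr-stab}(i)
applied to $\C$ and $\mathcal{S}$ gives
\[
\rho_{\Q'}(\bx)\ge\rho_{\mathcal{S}}(\bx)\ge\nu^{-2/l}
\ge\frac{(4k)^{1-2/l}}{\nu}\ge\frac{2k}{\nu}=2\rho_0,
\]
where we used $\nu\ge4k$ and $(4k)^{2/l}\le2$. The same proposition shows that
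$\rho_\Q(\bx)>0$ (compare $\Q$ with $\C$), and that
$\rho_{\Q'}(\bx)\ge(1-\lambda)\rho_\Q(\bx)$ for
\[
\lambda=1-e^{-\eta}\rho_{\Q^-}(\bx)/\rho_\Q(\bx)\ge0.
\]
By Proposition~\ref{pr-stab}(ii), $\E\lambda\le\eta+2l/k\le\eta+2/\sqrt k$. By
Proposition~\ref{pr-sens}(ii) and Jensen's inequality, the loss in $\Psi$ at
$\bx$, averaged over the deletion, is at most
\[
3\sqrt{\eta+2/\sqrt k}+4/\sqrt k\ \le\ 3\sqrt\eta+5k^{-1/4}\ \le\ \varepsilon .
\]
Integrating over $\bx$ gives $\E\AUC(\Q')\ge\AUC(\Q)-\varepsilon$, so some
candidate achieves this bound.

Finally, by Hoeffding's inequality and a union bound, all empirical scores are
within $\varepsilon$ of the true ones with probability at least $1-\delta$. Each
score takes $O(Nd)$ operations.
\end{proof}

For fixed $b$ the list is much shorter, since
$|\mathcal{F}|\le(L+1)^k=O((\varepsilon^{-1}\ln d)^{b-1})$. The next theorem
shows that the assumption of monotonicity cannot simply be dropped.

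\begin{theorem}(On the hardness of the AUC for general distortions)
\label{th-hard}
Fix $0<\varepsilon<1/(2e)$. Let the noise be Gaussian, $b\le d/4$, and the
distortion uniform on an explicitly given list of tone mappings. It is NP-hard
to distinguish $\max\AUC\ge1-\varepsilon$ from $\max\AUC\le1-1/e+\varepsilon$.
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds,
with probability at least $2/3$, a binning within $1/e-\varepsilon$ of the
optimal AUC.
\end{theorem}
\begin{proof}
See \ref{app-hard}.
\end{proof}

\subsection{Binning without a model of the distortion}

The techniques above need the distribution of the distortion or samples from it.
If only monotonicity is known, one can optimize the worst case.

\begin{theorem}(On the maximin binning)
\label{th-maximin}
A binning $\Q^*$ maximizing $\rho_*$ can be computed from $\C$ and $d$ in
$O(n^3)$ operations.
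\begin{enumerate}
\item[(i)] Fix Gaussian noise of any variance and any distribution of the
contrast $\|H\bx\|^2$. In the worst case over the monotonic distortions with this
contrast distribution, $\Q^*$ maximizes $J$, the AUC, and the detection rate at
every false alarm rate.
\item[(ii)] If $\bt$ has no ties, $b$ is fixed and $d\to\infty$, then
\[
\rho_*(\Q^*)\sim2\,(2d)^{-1/(b-1)}.
\]
This is attained asymptotically by cuts $q_1<\dots<q_{b-1}$ with
$o_{q_l}\sim(2d)^{(2l-b)/(b-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app-maximin}.
\end{proof}

\section{Examples and Comparisons}
\label{sec-ex}

The comparisons in this section are exact calculations; no simulations were
carried out.

\subsection{The failure of the first-order approximation}

\begin{proposition}(On the insufficiency of the cross-product matrix)
\label{pr-fail}
For every $d\ge4$ and $b=2$ there are a template, a Gaussian noise level, and
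two monotonic distortions with the same mean and cross-product matrix, such that
$\max J>1-2/\nu$ under both distortions, while each binning has $J<0$ under one
of them.
\end{proposition}
\begin{proof}
Take $\bt=(0,1,\dots,1,2)^T$, so that $\C=\{1,\nu\}$, and put $\delta=\nu^{-2}$.
Under the first distortion, $\bx=\pm\bh_1/\sqrt{1-\delta}$ with probability
$1-\delta$ and $\bx=\pm\bh_\nu/\sqrt\delta$ with probability $\delta$, the sign
being fair and independent. The second distortion interchanges $\bh_1$ and
$\bh_\nu$. Both have mean $0$ and
$\E\bx\bx^T=\bh_1\bh_1^T+\bh_\nu\bh_\nu^T$.

We have $\rho_{\{1\}}(\bh_\nu)=\rho_{\{\nu\}}(\bh_1)=\delta$. Under the first
distortion, as $\sigma\to0$, bounded convergence gives
\begin{align*}
J(\{1\})&\to1-\delta+\delta^2-1/\nu>1-2/\nu,\\
J(\{\nu\})&\to2\delta-\delta^2-1/\nu<0 .
\end{align*}
The second distortion is symmetric, so any sufficiently small $\sigma$ works.
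\end{proof}

Hence, even an exact solver for the objective of \cite{fk} can return a binning
under which noise is, on average, more similar to the template than the
distorted template is.

\subsection{A note on equal frequency binning}

Let $\bt$ have no ties and let $b$ divide $d$. Equal frequency binning has its
first cut at $d/b$, so $\rho_\Q(\bh_1)=o_1/o_{d/b}=\rho_0$. By
Theorem~\ref{th-exact}(ii), under Gaussian noise its discrimination power against
any multiple of $\bh_1$ is exactly zero. Its guaranteed explained fraction is at
most $(b-1)/(d-1)$, whereas Theorem~\ref{th-maximin} achieves the order
$d^{-1/(b-1)}$.

For example, let $d=1000$ and $b=5$. Equal frequency binning has
$\rho_*\le4/999$. For the cuts $\{4,134,866,996\}$, the minimum of
$\gamma_\Q(i,i)$ on each outer bin is $o_1/o_4=249/999$, and it exceeds $0.26$
on the inner bins by \eqref{eq-inner} below. These cuts thus explain at least
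$24.9\%$ of the variance of every monotonic transform of the template, compared
with at most $0.41\%$ in the worst case for equal frequencies.

\section{Conclusions}
\label{sec-conc}

The expected discrimination power of nUV can be maximized exactly, once the
cross-product matrix is normalized for contrast. The AUC is harder: it cannot be
approximated arbitrarily well in polynomial time for general distortions unless
$\mathrm{NP}=\mathrm{RP}$, but it can for monotonic ones. The reason is that
moving the cuts by $\eta$ on the log-odds scale, whose length is less than
$2\ln d$, reduces the explained fraction by at most the factor $e^{-\eta}$. The
same scale describes the maximin binning.

The results on the AUC assume Gaussian noise, and Theorem~\ref{th-ptas} assumes
$b\le d/4$. For many bins, the exponent in that theorem makes it a complexity
result rather than a practical method. We leave open whether a running time
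polynomial in both $d$ and $1/\varepsilon$ is possible, and how much the
techniques gain on real data.

\appendix

\section{Proof of Theorem \ref{th-exact}}
\label{app-exact}
\begin{proof}
(i) For every window, $\rho_\Q(\bw)=\langle A_\Q,\Omega(\bw)\rangle_F$. The
coordinates of $\bxi$ are exchangeable, so $\E\,\Omega(\bxi)$ is a linear
combination of $I$ and $\mathbf{1}\mathbf{1}^T$. It annihilates $\mathbf{1}$ and
has trace $1$, hence it equals $H/\nu$. Thus $\E\rho_\Q(\bxi)=\rho_0$, and the
claim follows from $J(\Q)=\E\rho_\Q(\bw)-\E\rho_\Q(\bxi)$.

(ii) Condition on $\bx$. The vector $\by=H\bw/\sigma$ is Gaussian in the
$\nu$-dimensional space $\mathbf{1}^\perp$, with identity covariance and mean
$\mathbf{a}=H\bx/\sigma$. For $z\ge0$ and $u=1/(1+z)$, completing the square
gives
\[
\E\big[\by\by^Te^{-z\|\by\|^2/2}\big]
=u^{\nu/2}e^{-(1-u)\|\mathbf{a}\|^2/2}\,(uH+u^2\mathbf{a}\mathbf{a}^T).
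\]
Using $\|\by\|^{-2}=\frac12\int_0^\infty e^{-z\|\by\|^2/2}dz$ and
$|dz|=u^{-2}du$, we obtain
\[
\E[\Omega(\bw)\mid\bx]=\omega(\|H\bx\|^2)\,H\bx\bx^TH+\beta(\bx)H
\]
for a scalar $\beta(\bx)$. Taking expectations and using $\tr K=1$ gives
$K=C_\omega+(1-\tr C_\omega)H/\nu$. Substitute this into (i).

(iii) Condition on $\bx$, and put $X=\|P_\Q\bw\|^2$, $Y=\|H\bw\|^2$ and
$R=\rho_\Q(\bw)$, so that $X=RY$. Let $\mu=\E Y=\|H\bx\|^2+\nu\sigma^2$ and
\[
r=\frac{\E X}{\mu}=\rho_0+\frac{\|P_\Q\bx\|^2-\rho_0\|H\bx\|^2}{\mu}\in[0,1].
\]
The average of $r-\rho_0$ over $\bx$ is the right-hand side of
\eqref{eq-exact}, so it suffices to bound $|\E R-r|$.

Let $M$ be $H$ or $P_\Q-rH$. Then $M=HMH$ has operator norm at most $1$, and
$\|M\|_F^2\le\nu$. Moreover,
\[
\Var(\bzeta^TM\bzeta)
=\sigma^4\Big[(\kappa-1)\sum_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2\Big]
\le(\kappa+1)\sigma^4\nu .
\]
By the triangle and Cauchy--Schwarz inequalities, the standard deviation of
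$\bw^TM\bw$ satisfies
\[
\sd(\bw^TM\bw)\le2\sigma\|H\bx\|+\sigma^2\sqrt{(\kappa+1)\nu}
\le\sigma\sqrt{(\kappa+5)\mu}=:B.
\]
Now consider the identity
\[
\mu(R-r)=(X-rY)-(R-r)(Y-\mu),
\]
in which $X-rY$ has mean zero. Since $|R-r|\le1$, taking $L^2$ norms gives
$\|R-r\|_{L^2}\le2B/\mu$. Taking expectations then gives
\[
|\E R-r|\le\frac{B\,\|R-r\|_{L^2}}{\mu}\le\frac{2(\kappa+5)\sigma^2}{\mu}
\le\frac{2(\kappa+5)}{\nu}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th-kmeans}}
\label{app-kmeans}
\begin{proof}
Minimizing the k-means objective is the same as maximizing $\rho_\Q(\bt)$.
Choose an orthonormal basis $\mathbf{e}_1,\dots,\mathbf{e}_\nu$ of
$\mathbf{1}^\perp$ with $H\bt=a\mathbf{e}_1$, $a>0$, and let $y_i$ be the
coordinates of $\by=H\bw$. The matrix $K$ annihilates $\mathbf{1}$ and commutes
with all orthogonal maps fixing $\mathbf{1}$ and $\mathbf{e}_1$. Hence
\[
K=\alpha\,\mathbf{e}_1\mathbf{e}_1^T+\beta H,\qquad
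\alpha=\E\frac{y_1^2-y_2^2}{\|\by\|^2},
\]
and $J(\Q)=\alpha\rho_\Q(\bt)+\beta k-\rho_0$. It remains to show $\alpha>0$.

Write $y_1+\mathrm{i}y_2=a-rz$ with $r\ge0$ and $|z|=1$, and condition on $r$
and $c=\sum_{j\ge3}y_j^2$. Almost surely $r,c>0$, and $z$ is uniform on the unit
circle. Let $\theta\in(0,1)$ solve $\theta+1/\theta=(a^2+r^2+c)/(ar)$. Then
$\|\by\|^2=(ar/\theta)|1-\theta z|^2$. The Poisson integral formula for the
polynomial $(a-rz)^2$ gives
\[
\E_z\frac{(y_1+\mathrm{i}y_2)^2}{\|\by\|^2}
=\frac{\theta\,(a-r\theta)^2}{ar\,(1-\theta^2)}.
\]
This is positive, as $\theta=a/r$ would force $c=0$. Taking real parts and
averaging proves $\alpha>0$.

In the Gaussian case, apply Lemma~\ref{lem-gauss} with $\bt$ in place of $\bx$
and $\bw-\bt$ in place of $\bzeta$. It shows that $\rho_\Q(\bw)$ is
stochastically largest when $\rho_\Q(\bt)$ is largest, while the distribution of
$\rho_\Q(\bxi)$ does not depend on $\Q$.
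\end{proof}

\section{Proof of Proposition \ref{pr-stab}}
\label{app-stab}
\begin{proof}
Fix cuts $i\le j$ and write $g=g_c$, where $0<c\le1$. On $[0,1)^2$,
\[
0\le\partial_ug=\frac{(1-v)(1-cv)}{(1-cuv)^2}\le\frac{1-v}{1-cuv},
\]
and symmetrically for $\partial_vg$. So $g$ is non-decreasing in both variables.
Since $g(u,0)=u$ and $g(0,v)=v$, we get $\max(u,v)\le g\le1$. Furthermore,
\[
u\,\partial_ug+v\,\partial_vg\le\frac{u+v-2uv}{1-cuv}
\le\frac{u+v-uv-cuv}{1-cuv}=g .
\]
Thus $g(\theta u,\theta v)/\theta$ is non-increasing in $\theta$, and
\begin{equation}
\label{eq-homog}
g(\theta u,\theta v)\ge\theta\,g(u,v)\qquad(0<\theta\le1).
\end{equation}
By \eqref{eq-mix}, it suffices to prove each inequality for the entry
$\gamma(i,j)$.

(i) Put $\theta=e^{-\eta}$, and let $u',v'$ be the quantities of
Lemma~\ref{lem-gamma} for $\Q'$. Suppose that the log-odds of some cut of $\Q'$
lies in $[\ln o_i-\eta,\ln o_j+\eta]$. Then either $\Q'$ meets $[i,j]$, or
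$\max(u',v')\ge\theta$. In both cases
$\gamma_{\Q'}(i,j)\ge\theta\ge\theta\gamma_\Q(i,j)$.

Otherwise, $\Q$ does not meet $[i,j]$, and each cut of $\Q$ lies on the same
side of $[i,j]$ as its nearby cut in $\Q'$. Hence $u'\ge\theta u$ and
$v'\ge\theta v$; these are trivial when $p=0$ and $q=d$, respectively.
Monotonicity and \eqref{eq-homog} give
$\gamma_{\Q'}(i,j)\ge\theta\gamma_\Q(i,j)$.

(ii) By Lemma~\ref{lem-gamma}, the entry is unchanged provided that at most two
specified cuts are kept: one cut in $[i,j]$ if there is any, and otherwise those
of $p,q$ that belong to $\Q$. This has probability at least $1-2\delta$, and the
entry is always non-negative.

(iii) If $\Q$ meets $[i,j]$, then $\gamma_\Q(i,j)=1\ge\gamma_\Q(i,i)$. Otherwise
\[
1-\gamma_\Q(i,j)=\frac{(1-o_p/o_i)(1-o_j/o_q)}{1-o_p/o_q}\le1-\gamma_\Q(i,i),
\]
because $o_j\ge o_i$. Finally, $\bh_i\in\mathcal{X}$ and
$\rho_\Q(\bh_i)=\gamma_\Q(i,i)$.
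\end{proof}

\section{Proof of Proposition \ref{pr-sens}}
\label{app-sens}
\begin{proof}
By Lemma~\ref{lem-gauss} we may assume $\rho'<\rho$. In both parts it follows
that $\rho'>0$. Put $a=\rho s$ and $a'=\rho's$.

\emph{Step 1: the density of $\ln R_0$ is at most $\sqrt k$.} Let $\alpha=k/2$
and $\beta=(d-b)/2>1$, and let $G_\alpha,G_{\beta-1}$ be independent standard
gamma variables with these shapes. By Stirling's lower bound, the density of
$\ln G_\alpha$ is at most
$\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt{\alpha/(2\pi)}$. The same
bound then holds for the density of $\ln G_\alpha-\ln G_{\beta-1}$, whose value
at $\ln(r/(1-r))$ is $r^\alpha(1-r)^{\beta-1}/\mathrm{B}(\alpha,\beta-1)$. The
density of $\ln R_0$ at $\ln r$ is
$r^\alpha(1-r)^{\beta-1}/\mathrm{B}(\alpha,\beta)$, and
\[
\frac{\mathrm{B}(\alpha,\beta-1)}{\mathrm{B}(\alpha,\beta)}
=\frac{d-3}{d-b-2}\le2 .
\]
So this density is at most $\sqrt{k/\pi}\le\sqrt k$.

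\emph{Step 2: a Lipschitz bound.} By Lemma~\ref{lem-gauss}, we can couple
$R=R(\rho,s)$ and $R'=R(\rho',s)$ so that $R\ge R'$. Step~1 gives
$\Delta\le\sqrt k\,(\E\ln R-\E\ln R')$. The denominators of $R$ and $R'$ have
the same distribution $\chi^2_\nu(s)$. Therefore
$\Delta\le\sqrt k\,(f(a)-f(a'))$, where $f(y)=\E\ln\chi^2_k(y)$.

The Poisson mixture representation of the non-central $\chi^2$ distribution
gives $f(y)=\ln2+\E\psi(k/2+N)$, where $N$ is Poisson with mean $y/2$ and $\psi$
is the digamma function. Since $\psi(z+1)-\psi(z)=1/z$ and
$\E(1+N)^{-1}\le2/y$,
\[
f'(y)=\E\frac1{k+2N}\le\min\Big(\frac1k,\frac2y\Big).
\]
Consequently,
\begin{equation}
\label{eq-lip}
\Delta\le\min\Big(\frac{a-a'}{\sqrt k},\ 2\sqrt k\,\ln\frac a{a'}\Big),
\end{equation}
and the second term proves (i).

\emph{Step 3: a tail bound.} Assume $\rho'\ge2\rho_0$, that is,
$\rho_0s\le a'/2$. Write $R'=U/(U+V)$ as in Lemma~\ref{lem-gauss}, and put
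\[
T=U-\rho_0(U+V),\qquad Z=T-(R_0-\rho_0)(U+V).
\]
Then $1-\Psi(\rho',s)=\Prob(Z\le0)$ and $\E Z=\E T=a'-\rho_0s\ge a'/2$. Also,
\[
\Var T=2k(1-\rho_0)+4a'(1-\rho_0)^2+4\rho_0^2(s-a')\le2k+4a'.
\]
Moreover, $\Var R_0\le2k/\nu^2$ and $\E(U+V)=\nu+s\le\nu(1+a'/(2k))$. As $R_0$
is independent of $U+V$, and $2\sqrt{a'}\le\sqrt k+a'/\sqrt k$,
\[
\E|Z-\E Z|\le\sqrt{2k+4a'}+\sqrt{2k}\Big(1+\frac{a'}{2k}\Big)
\le4\sqrt k+\frac{2a'}{\sqrt k}.
\]
Markov's inequality yields
\begin{equation}
\label{eq-tail}
\Delta\le1-\Psi(\rho',s)\le\frac{8\sqrt k}{a'}+\frac4{\sqrt k}.
\end{equation}

Part (ii) is trivial for $\lambda\ge1/9$. For $\lambda<1/9$ we have
$a-a'\le9\lambda a'/8$. By \eqref{eq-lip} and \eqref{eq-tail}, and bounding a
minimum by the geometric mean,
\[
\Delta\le\min\Big(\frac{9\lambda a'}{8\sqrt k},\frac{8\sqrt k}{a'}\Big)
+\frac4{\sqrt k}\le3\sqrt\lambda+\frac4{\sqrt k}.\qedhere
\]
\end{proof}

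\section{Proof of Theorem \ref{th-hard}}
\label{app-hard}
\begin{proof}
We use the following result of Feige \cite[Theorem~5.3 and its proof]{feige}.
For every fixed $\varepsilon'>0$, given subsets
$\mathcal{E}_1,\dots,\mathcal{E}_{n-1}$ of a finite set and an integer $k$, it
is NP-hard to distinguish the case where some $k$ subsets cover all elements
from the case where any $k$ subsets cover at most a fraction
$1-1/e+\varepsilon'$. We take $\varepsilon'=\varepsilon/2$. We may assume that
each element lies in some subset and, by repeating subsets, that
$n>\max(k,24/\varepsilon)$.

Let the template take the values $1,\dots,n$, each $n^3$ times. Then $d=n^4$,
and we identify the cut $in^3$ with $\mathcal{E}_i$. Put $b=k+1\le d/4$ and
$\sigma=d^{-2}$. For a uniformly chosen element, let $a_i$ be the indicator that
it lies in $\mathcal{E}_i$, let $a_0=a_n=0$, and define
$\mathcal{M}(i)=a_i-a_{i-1}$. Then $H\bx=\bx$ and $1\le\|\bx\|^2\le d$, and the
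sum of $\bx$ over a bin $(pn^3,qn^3]$ is $n^3(a_q-a_p)$.

If the element is not covered by $\Q$, all bin sums vanish and $\rho_\Q(\bx)=0$.
If it is covered, some bin sum is $\pm n^3$, so $\|P_\Q\bx\|^2\ge n^6/d$ and
$\rho_\Q(\bx)\ge n^{-2}$. The noise has little effect, because
\[
\Big|\sqrt{\rho_\Q(\bw)}-\sqrt{\rho_\Q(\bx)}\Big|
\le\Big\|\frac{H\bw}{\|H\bw\|}-\frac{\bx}{\|\bx\|}\Big\|\le2\|\bzeta\|,
\]
and $\Prob(2\|\bzeta\|>1/d)\le2d^{-1/2}\le2/n$ by Markov's inequality. Outside
this event, $\rho_\Q(\bw)\ge1/(4n^2)$ for a covered element and
$\rho_\Q(\bw)\le d^{-2}$ for an uncovered one. On the other hand,
\begin{align*}
\Prob\big(R_0\ge1/(4n^2)\big)&\le4n^2k/\nu\le4/n,\\
\Prob\big(R_0\le d^{-2}\big)&\le
\Prob(\chi^2_1\le d^{-1/2})+\Prob(\chi^2_\nu\ge d^{3/2})\le2/n .
\end{align*}
Hence, for every binning, $\AUC(\Q)$ differs from the fraction of elements
covered by $\Q$ by at most $6/n<\varepsilon/4$. The construction takes
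polynomial time, which proves the first claim.

If a full cover exists, a binning within $1/e-\varepsilon$ of the optimal AUC
covers a fraction greater than $1-1/e+\varepsilon/2$. This can be checked in
polynomial time and is impossible in the other case, which proves the second
claim.
\end{proof}

\section{Proof of Theorem \ref{th-maximin}}
\label{app-maximin}
\begin{proof}
By Lemma~\ref{lem-gamma}, $\gamma_\Q(i,i)$ depends only on $i$ and the bin it
splits. Let $f(p,q)$ be its minimum over the cuts $p<i<q$, or $1$ if there are
none. These values take $O(n^3)$ operations. The recursion \eqref{eq-dp}, with
the sum replaced by a minimum, then maximizes $\rho_*$.

(i) By Lemma~\ref{lem-gauss}, each criterion has the form
$\E\Phi(\rho_\Q(\bx),\|H\bx\|^2)$, where $\Phi$ does not depend on $\Q$ and is
non-decreasing in its first argument (and constant in it at zero contrast). By
Proposition~\ref{pr-stab}(iii), the worst case is
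$\E\Phi(\rho_*(\Q),\|H\bx\|^2)$, attained by a randomly scaled step. This is
largest for $\Q^*$.

(ii) Put $r=2(2d)^{-1/k}$, so that $r\to0$ and $dr=(2/r)^{k-1}$. If a sequence
$z$ satisfies $dz\to\infty$ and $z/d\to0$, then the integer $i$ nearest to
$dz/(1+z)$ has $o_i\sim z$. In particular, cuts with
$o_{q_l}\sim(2/r)^{2l-k-1}$, as in the statement, exist.

For any binning, Lemma~\ref{lem-gamma} shows that the minima of
$\gamma_\Q(i,i)$ on the two outer bins are $1/(\nu o_{q_1})$ and $o_{q_k}/\nu$.
On an inner bin $(p,q]$, put $y=\sqrt{o_p/o_q}=\sqrt{uv}$. Since $u+v\ge2y$,
\begin{equation}
\label{eq-inner}
\frac{2y}{1+y}\le\gamma_\Q(i,i)=\frac{u+v-2uv}{1-uv}\le u+v .
\end{equation}
For the stated cuts, both outer minima are asymptotic to $r$, and $y\sim r/2$ on
each inner bin. Hence $\rho_*\sim r$ for them.

Conversely, suppose that $\rho_*(\Q^*)\ge(1+\delta)r$ for some $\delta>0$ and
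infinitely many $d$. For large such $d$, the outer bins of $\Q^*$ give
\[
o_{q_k}/o_{q_1}\ge\big((1+\delta)\nu r\big)^2>(dr)^2=(2/r)^{2(k-1)}.
\]
This is impossible for $k=1$. For $k\ge2$, some inner bin has $y<r/2$. Then
$z=\sqrt{o_po_q}$ lies between $2/(r\nu)$ and $r\nu/2$, so some cut $i$ has
$o_i\sim z$. For large $d$ it splits this bin, and $u\sim v\sim y$. By
\eqref{eq-inner}, $\gamma_{\Q^*}(i,i)\le u+v<(1+\delta)r$ for large $d$, a
contradiction.
\end{proof}

\end{document}
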